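# Optimal Grid Resolution for Full-Order Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking likelihood enters training through its logarithm, so a grid approximation should have small relative error. The existing guarantee for Monotonic Path Likelihood (MPL) is additive, assumes bounded densities, and needs exponentially many bins to certify an unlikely order. We determine how many bins are required. For $L$ independent continuous scores with negative log-likelihood at most $\ell\ge1$, the worst-case number of bins for small relative error $\varepsilon$ is

$$\Theta\left(\frac{\min\{L,\ell\}}{\varepsilon}\Big[L\log L+\ell\min\Big\{L,\frac{\ell}{\log(e\ell)}\Big\}\Big]\right).$$

No density, tail, or smoothness condition is needed. The lower bound also applies to every deterministic algorithm that queries distribution and quantile functions, and a sparse recurrence attains it in running time when $\ell\ge L\log L$. On a prescribed grid, under the hypotheses of the existing theorem, we obtain the sharp order of the additive error. For equal density bounds, its dependence on list length drops from $L$ to $\sqrt L$.

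## 1 Introduction

Random utility models explain a ranking by assigning each item a random score and sorting the scores. Fitting such a model requires the probability $P^\star$ that independent scores $Z_1,\dots,Z_L$ appear in the observed order. Outside a few special families, this probability must be approximated.

Anonymous (2026) proposes MPL, which partitions the line into $T$ bins and computes the probability $P_{\mathcal G}$ of strictly increasing bin indices in $\mathcal O(LT)$ time. Index the items in target order. Suppose that $Z_j$ has density at most $M_j$ and tail probability $r_j=\mathbb P(|Z_j|>R)$, and that the grid consists of two tail bins and bins of width at most $h$ covering $[-R,R]$. Theorem 3.4 of that paper states

$$0\le P^\star-P_{\mathcal G}\le\sum_{j=1}^Lr_j+h\sum_{i=1}^{L-1}\min\{M_i,M_{i+1}\}.\tag{1}$$

The average probability of a permutation is $1/L!$, so an additive bound often gives no information about the loss. With equal density bounds and $P^\star=e^{-\ell}$, equation (1) needs $\Omega(Le^\ell/\varepsilon)$ bins to certify relative error $\varepsilon$. We first replace (1) by its sharp form. We then show that suitable bin placement makes the requirement polynomial for all continuous distributions, and we identify its exact order.

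The contributions are:

- A **sharp bound for prescribed grids** that implies (1), has a quadratic tail term, and has the optimal order of discretization error for every sequence $M_1,\dots,M_L$.
- The **optimal number of bins for relative error**, with bounds that match up to absolute constants for all $L\ge2$ and $\ell\ge1$. This is the main result.
- A **sparse recurrence and a query lower bound**. Together they give deterministic complexity $\Theta(L\log L/\varepsilon)$ for additive error, and $\Theta(L^2\ell/\varepsilon)$ for relative error when $\ell\ge L\log L$.

## 2 Related Work

**Ordering probabilities on grids.** Azari Soufiani et al. (2012) fit general random utility models by Monte Carlo EM. Baker (2020) exploits the iterated form of the ordering integral for fast quadrature. Ma et al. (2021) bound the discretization error for partitioned Plackett–Luce likelihoods, and Cotton (2026) adapts a lattice window to compute winning probabilities. Tang et al. (2026) lower-bound the ordering event by one optimized rectangle. The closest work is Anonymous (2026), from which we take the grid event and prefix recurrence. We know of no earlier matching bounds for this event. Higher-order quadrature can converge faster for smooth densities, whereas our results assume no smoothness.

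**Approximate dynamic programming.** Storing a monotone function at geometrically spaced levels is an established route to relative error. It underlies approximation schemes for counting knapsack solutions (Gopalan et al., 2011) and for sums of independent variables (Li & Shi, 2014; Halman & Nannicini, 2018). Our sparse recurrence adapts this idea. The new parts of the main theorem are the smaller grids for $\ell\ll L\log L$ and the lower bounds in every regime.

**Proof techniques.** One-dependence and inclusion–exclusion for descents are classical; see Borodin et al. (2010). We combine them with the covering argument behind the Hardy–Littlewood maximal inequality. Allocating cutpoints by a power of the local probability is standard in quantization (Gray & Neuhoff, 1998). Our query bound uses two inputs with identical oracle answers, as in lower bounds for integrating monotone functions (Kiefer, 1957). The elementary information identities we use appear in Cover & Thomas (2006).

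## 3 Method

### 3.1 Scores, grids, and bin complexity

Let $L\ge2$, and let $Z_1,\dots,Z_L$ be independent with continuous cumulative distribution functions (CDFs) $F_1,\dots,F_L$. We call this a *score model*. Write $[L]=\{1,\dots,L\}$ and

$$\mathcal E_i=\{Z_i<Z_{i+1}\},\qquad\mathcal E=\bigcap_{i<L}\mathcal E_i,\qquad P^\star=\mathbb P(\mathcal E),\qquad\mathcal L^\star=-\log P^\star.$$

A grid is a finite set $\mathcal G$ of cutpoints. It defines $|\mathcal G|+1$ bins, open on the left and closed on the right. It *separates gap $i$* if $Z_i\le c<Z_{i+1}$ for some $c\in\mathcal G$. The MPL event $\mathcal E_{\mathcal G}\subseteq\mathcal E$ is that every gap is separated, and $P_{\mathcal G}=\mathbb P(\mathcal E_{\mathcal G})$. All constants in asymptotic notation, including $\lesssim$ and $\gtrsim$, are absolute.

**Definition 3.1** (Bin complexity). *Let $T^\star(L,\ell,\varepsilon)$ be the least $T$ such that every score model with $L$ items and $\mathcal L^\star\le\ell$ has a grid of at most $T$ bins with $P_{\mathcal G}\ge(1-\varepsilon)P^\star$.*

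### 3.2 Sharp error on a prescribed grid

We begin with the grid and hypotheses of (1). Define

$$\Psi=\min_{S\subseteq[L-1]}\Bigg\{\sum_{i\in[L-1]\setminus S}\min\{M_i,M_{i+1}\}+\Big(2\sum_{i\in S}M_iM_{i+1}\Big)^{1/2}\Bigg\}.$$

**Theorem 3.2** (Sharp additive grid error). *Under the hypotheses of (1),*

$$0\le P^\star-P_{\mathcal G}\le r_1r_2+r_{L-1}r_L+h\Psi.\tag{2}$$

*Conversely, for all positive $M_1,\dots,M_L$ there are compactly supported densities with these bounds, and an $h_0>0$, such that every uniform grid of width $h\le h_0$ covering the supports has $P^\star-P_{\mathcal G}\ge h\Psi/72$. If every $M_j=M$, one may take $h_0=1/(M\sqrt{2(L-1)})$.*

Choosing $S=\varnothing$ shows that (2) implies (1). With equal bounds, choosing $S=[L-1]$ replaces $hM(L-1)$ by $hM\sqrt{2(L-1)}$. The gain arises because frequent bin collisions force frequent ordering failures, and the first failure can occur at only one gap. Appendix B.2 contains the proof.

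### 3.3 Relative error on an adapted grid

We now let the cutpoints depend on the score model and target order. Put $n=\min\{L,\ell\}$ and

$$\Phi(L,\ell)=\Phi_1+\Phi_2,\qquad\Phi_1=nL\log L,\qquad\Phi_2=n\ell\min\Big\{L,\frac{\ell}{\log(e\ell)}\Big\}.$$

**Theorem 3.3** (Optimal number of bins). *For all $L\ge2$, $\ell\ge1$, and $0<\varepsilon\le10^{-4}$,*

$$T^\star(L,\ell,\varepsilon)=\Theta\big(\Phi(L,\ell)/\varepsilon\big).$$

*The upper bound holds for all $0<\varepsilon<1$. The lower bound holds already for piecewise-constant densities bounded by one.*

The upper bound distinguishes gaps by their probability of inversion when every other adjacent comparison is correct:

$$\omega_i=\mathbb P\Big(\mathcal E_i^c\,\Big|\,\bigcap_{j\ne i}\mathcal E_j\Big).$$

**Proposition 3.4** (Conditional inversion budget). *If $P^\star>0$, then $\sum_{i<L}\omega_i\le180\,\mathcal L^\star$.*

Gaps with $\omega_i\le1/2$ account for $\Phi_1$. The proposition leaves only $\mathcal O(n)$ other gaps. Such a gap needs many cutpoints only when its two scores have large mutual information given $\mathcal E$, and these informations sum to at most $\mathcal L^\star$. This gives $\Phi_2$. Appendices B.3 and B.4 prove the upper bound, and Appendices B.5 and B.6 prove the lower bound.

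### 3.4 Sparse prefix computation

To avoid scanning the whole grid for each item, we give gap $i$ its own set $\mathcal G_i=\{c_1<\dots<c_k\}$. Let $\widehat A_i(x)$ be the probability that $Z_i\le x$ and every gap $j<i$ is separated by $\mathcal G_j$. If $Z_i\in(c_{t-1},c_t]$, with $c_0=-\infty$, then gap $i$ is separated exactly when $Z_{i+1}>c_t$. Hence $\widehat A_1=F_1$ and

$$\widehat A_{i+1}(x)=\sum_{t=1}^k\big[\widehat A_i(c_t)-\widehat A_i(c_{t-1})\big]\big[F_{i+1}(x)-F_{i+1}(c_t)\big]_+.\tag{3}$$

The output $\widehat P=\widehat A_L(\infty)$ satisfies $\widehat P\le P_{\mathcal G}\le P^\star$ for $\mathcal G=\bigcup_i\mathcal G_i$.

We count exact arithmetic operations and oracle queries at unit cost. A query returns either $F_j(x)$ or $F_j^{-1}(u)=\min\{x:F_j(x)\ge u\}$ for $0<u<1$.

**Theorem 3.5** (Deterministic complexity). *Let $0<\varepsilon\le1/2$.*

1. *A value $\widehat P\in[P^\star-\varepsilon,P^\star]$ can be computed in $\mathcal O(L\log L/\varepsilon)$ time.*
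2. *If $P^\star>0$, a value $\widehat P\in[(1-\varepsilon)P^\star,P^\star]$ can be computed in $\mathcal O(L^2(1+\mathcal L^\star)/\varepsilon)$ time, without knowing $\mathcal L^\star$.*
3. *Let $\ell\ge1$ and $\varepsilon\le10^{-4}$. Every deterministic algorithm with two-sided relative error at most $\varepsilon$ on all models with $\mathcal L^\star\le\ell$ makes $\Omega(\Phi(L,\ell)/\varepsilon)$ queries on one of them.*

Both running times include grid construction. Part 3 shows that part 2 is optimal for $\ell\gtrsim L\log L$. It also shows that part 1 is optimal for small $\varepsilon$, because additive error $\varepsilon$ implies relative error $e\varepsilon$ when $\mathcal L^\star\le1$. Appendix A gives the algorithm and Appendix B.7 the proof.

### 3.5 Posterior and gradient accuracy

Relative error controls the learning signal as well as the loss.

**Corollary 3.6** (Accuracy of the learning signal). *Suppose $P_{\mathcal G}\ge(1-\varepsilon)P^\star>0$. Then the loss error is at most $-\log(1-\varepsilon)$, and the score laws given $\mathcal E_{\mathcal G}$ and given $\mathcal E$ are within $\varepsilon$ in total variation.*

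*Suppose also that the joint density $g_\theta$ is positive and can be differentiated under the integral. With $s=\nabla_\theta\log g_\theta(Z)$ and the cutpoints held fixed,*

$$\|\nabla_\theta\log P_{\mathcal G}-\nabla_\theta\log P^\star\|_2^2\le\frac{\varepsilon}{1-\varepsilon}\operatorname{tr}\operatorname{Cov}(s\mid\mathcal E).$$

### 3.6 Tied labels

For ordered relevance blocks, the target event requires each block's maximum to lie below the next block's minimum. The grid event requires a cutpoint in each of these gaps. This is the case $d=1$ of the tied objective in Anonymous (2026).

**Corollary 3.7** (Independence of block sizes). *For $G\ge2$ blocks whose target event has probability at least $e^{-\ell}$, where $\ell\ge1$, some grid of $\mathcal O(\Phi(G,\ell)/\varepsilon)$ bins has relative error at most $\varepsilon\in(0,1)$.*

Both corollaries are proved in Appendix B.8.

## 4 Results

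**Four regimes.** Table 1 evaluates Theorem 3.3 as the observed order becomes less likely.

*Table 1: Worst-case bin complexity, up to absolute constants, for large $L$.*

| Loss bound | Bins for relative error $\varepsilon$ |
|---|---|
| $1\le\ell\le\sqrt L\log L$ | $L\ell\log L/\varepsilon$ |
| $\sqrt L\log L\le\ell\le L$ | $\ell^3/(\varepsilon\log L)$ |
| $L\le\ell\le L\log L$ | $L\ell^2/(\varepsilon\log L)$ |
| $\ell\ge L\log L$ | $L^2\ell/\varepsilon$ |

In any score model, at most $\sqrt{L!}$ permutations have loss below $\frac12\log L!$. Thus almost all permutations have a loss in the range where $\Phi$ has order $L^2\ell$.

**Size of the guarantee.** With equal density bounds $M$, making (1) at most $\varepsilon P^\star\le1/2$ requires $2RM\ge1/2$. It therefore requires $T\ge2R/h\ge(L-1)/(2\varepsilon P^\star)$. For $L=32$, $P^\star=1/32!$, and $\varepsilon=0.1$, this exceeds $10^{37}$. One relative pass of Algorithm 1 with $p=1/32!$ and $\delta=\varepsilon/(2L)$ gives the same accuracy with fewer than $3.3\times10^6$ cutpoints, whatever the distributions.

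## 5 Conclusion

The worst-case resolution needed for a full-order likelihood is determined, up to constants, by the list length, loss, and tolerance. The same quantity lower-bounds deterministic evaluation from CDFs and quantiles. On uniform grids with equal density bounds, the additive error grows as the square root of the list length.

The adapted grids depend on the model and order, and our constants are not optimized. Theorem 3.3 settles the number of bins in all regimes, but we do not prove a matching running time for $1\ll\ell\ll L\log L$. We do not study randomized algorithms or finite-precision arithmetic.

## References

Anonymous. Monotonic path likelihood for learning full-order probabilities. Under review at ICLR 2027, 2026.

H. Azari Soufiani, D. C. Parkes, and L. Xia. Random utility theory for social choice. In *Advances in Neural Information Processing Systems*, 2012.

R. Baker. New order-statistics-based ranking models and faster computation of outcome probabilities. *IMA Journal of Management Mathematics*, 31(1):33–48, 2020.

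A. Borodin, P. Diaconis, and J. Fulman. On adding a list of numbers (and other one-dependent determinantal processes). *Bulletin of the American Mathematical Society*, 47(4), 2010.

P. Cotton. Scalable inversion of contests with correlated performances, including softmax and multinomial probit. arXiv:2609.01133, 2026.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. An FPTAS for #knapsack and related counting problems. In *Foundations of Computer Science*, 2011.

R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44(6), 1998.

N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680, 2018.

J. Kiefer. Optimum sequential search and approximation methods under minimum regularity assumptions. *Journal of the Society for Industrial and Applied Mathematics*, 5(3), 1957.

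J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Operations Research Letters*, 42(3), 2014. arXiv:1303.6071.

J. Ma, X. Yi, W. Tang, Z. Zhao, L. Hong, E. H. Chi, and Q. Mei. Learning-to-rank with partitioned preference: Fast estimation for the Plackett–Luce model. In *Artificial Intelligence and Statistics*, 2021.

Y. Tang, C. Wang, J. Lu, Y. Cheng, X. Liu, and P. Jiang. Learning to rank by directly optimizing full-order probabilities. In *International Conference on Machine Learning*, 2026.

## A Method Details

**Algorithm 1: One pass of the sparse recurrence.**

*Input:* $\delta,p\in(0,1]$ and a mode, relative or additive.

1. Set $\widehat A_1=F_1$.
2. For $i=1,\dots,L-1$:
   - Put $m=\widehat A_i(\infty)$, and list all $v_t=p((1+\delta)^t-1)$ with $t\ge1$ and $v_t<m$.
   - Use the levels $v_t$ in relative mode and $m-v_t$ in additive mode.
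   - For each level $v$, put one solution of $\widehat A_i(c)=v$ in $\mathcal G_i$.
   - Form $\widehat A_{i+1}$ by (3).
3. Return $\widehat P=\widehat A_L(\infty)$.

Each gap has at most

$$K=2\delta^{-1}\log(1+1/p)\tag{4}$$

levels, since $\log(1+\delta)\ge\delta/2$. By (3), $\widehat A_i$ is a continuous piecewise-linear function of $F_i(x)$. This function has at most $K$ breakpoints, which are already sorted, and it is strictly increasing wherever it is positive. One merge of the breakpoints with the sorted levels inverts it at every level. One quantile query per level then gives the cutpoints. A pass therefore costs $\mathcal O(LK)$.

## B Supplementary Proofs

We start with a decomposition of the omitted mass and apply it to prescribed grids. The two halves of Theorem 3.3 follow, and then its computational and statistical consequences. Auxiliary symbols are local to each subsection.

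### B.1 The first unseparated gap

Fix sets $\mathcal G_i$ as in Section 3.4, and let $B_{it}$ be bin $t$ of $\mathcal G_i$. Define

$$x_{it}=\mathbb P(Z_i\in B_{it},\ \mathcal G_j\text{ separates gap }j\text{ for all }j<i),$$
$$y_{it}=\mathbb P(Z_{i+1}\in B_{it},\ \mathcal E_j\text{ holds for all }j>i),\qquad\varphi_i=\sum_{s\le t}y_{is}x_{it}.$$

**Lemma B.1.** *We have $P^\star-\widehat P\le\sum_{i,t}x_{it}y_{it}$ and $\sum_i\varphi_i\le1$. For each $i$, we also have $\sum_{s<t}x_{is}y_{it}\le P^\star$.*

*Proof.* The events defining $x_{is}$ and $y_{it}$ involve disjoint scores, so their intersection has probability $x_{is}y_{it}$. On $\mathcal E$, the scores at the first unseparated gap share a bin. This gives the first inequality. The events counted by $\varphi_i$ make $i$ the first unseparated gap, so they are disjoint across $i$. The events counted in the last sum are disjoint subsets of $\mathcal E$. □

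### B.2 Additive grid error

*Proof of Theorem 3.2.* **Upper bound.** Apply Lemma B.1 with every $\mathcal G_i=\mathcal G$. For the lowest bin, $x_{i1}=0$ when $i\ge2$, so its total contribution is at most $r_1r_2$. The events counted by $x_{iT}y_{iT}$ are disjoint across $i$, and each implies $Z_{L-1},Z_L>R$. They contribute at most $r_{L-1}r_L$.

Let $k_i=\sum_{1<t<T}x_{it}y_{it}$. On interior bins, $x_{it}\le hM_i$ and $y_{it}\le hM_{i+1}$. Thus $k_i\le h\min\{M_i,M_{i+1}\}$, and also

$$k_i^2\le2\sum_{1<s\le t<T}(x_{is}y_{it})(y_{is}x_{it})\le2h^2M_iM_{i+1}\varphi_i.$$

Use the first estimate outside $S$. On $S$, Cauchy–Schwarz and $\sum_i\varphi_i\le1$ give $\sum_{i\in S}k_i\le h(2\sum_{i\in S}M_iM_{i+1})^{1/2}$. This proves (2).

**Lower bound.** Put $m_i=\min\{M_i,M_{i+1}\}$, $w_i=M_iM_{i+1}$, and $\delta_i=\min\{m_i/w_i,t\}$. If $\sum_im_i^2/w_i\le1/2$, take $t=\infty$. Otherwise, choose $t$ so that $\sum_iw_i\delta_i^2=1/2$. With $S=\{i:\delta_i<m_i/w_i\}$, set

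$$\Gamma=\sum_iw_i\delta_i=\sum_{i\notin S}m_i+\sum_{i\in S}tw_i.$$

If $t=\infty$, then $S$ is empty and $\Psi\le\Gamma$. Otherwise $\Gamma\ge\sum_iw_i\delta_i^2/t=1/(2t)$, so $\Gamma^2\ge\frac12\sum_{i\in S}w_i$. In both cases $\Psi\le3\Gamma$.

Choose a parity class $I$ with $\sum_{i\in I}w_i\delta_i\ge\Gamma/2$. For $i\in I$, let $Z_i$ and $Z_{i+1}$ be uniform on

$$[a_i+\delta_i-1/M_i,\ a_i+\delta_i]\quad\text{and}\quad[a_i,\ a_i+1/M_{i+1}].$$

Let each remaining $Z_j$ be uniform on an interval of length $1/M_j$. Place these pairs and single items in disjoint regions in target order.

Let $h\le h_0=\min_i\delta_i$. The overlap $[a_i,a_i+\delta_i]$ meets at most $3\delta_i/h$ bins. By Cauchy–Schwarz, pair $i$ lies in this overlap, is ordered, and shares a bin with probability at least $w_i\delta_ih/6$.

Independently, no other pair lies wholly in its overlap with probability at least $1-\sum_jw_j\delta_j^2\ge1/2$. The resulting events are disjoint across $i$ and lie in $\mathcal E\setminus\mathcal E_{\mathcal G}$. The error is therefore at least $h\Gamma/24\ge h\Psi/72$. For equal bounds, every $\delta_i$ equals $1/(M\sqrt{2(L-1)})$. □

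### B.3 Conditional inversions

*Proof of Proposition 3.4.* Let $a_j=\mathbb P(\bigcap_{k<j}\mathcal E_k)$ and $b_j=\mathbb P(\bigcap_{k\ge j}\mathcal E_k)$, with empty intersections having probability one. For $j\in[L]$, define

$$\alpha_j=\log\frac{a_{j-1}}{a_j},\qquad\beta_j=\log\frac{b_{j+1}}{b_j},\qquad\rho_j=\mathbb P(\mathcal E_j^c),$$

where $\rho_L=0$. These numbers are nonnegative, and $\sum_j\alpha_j=\sum_j\beta_j=\mathcal L^\star$. Comparisons of one parity are independent, so $P^\star\le\prod(1-\rho_j)$ over either parity class. Hence $\sum_j\rho_j\le2\mathcal L^\star$. The weights $w_j=\alpha_j+\beta_j+\rho_j$ therefore sum to at most $4\mathcal L^\star$.

Repeatedly substituting $\mathbf 1_{\mathcal E_j}=1-\mathbf 1_{\mathcal E_j^c}$, from $j=i-1$ downward, gives

$$\prod_{j<i}\mathbf 1_{\mathcal E_j}=\sum_{u=1}^i(-1)^{i-u}\prod_{j<u-1}\mathbf 1_{\mathcal E_j}\prod_{j=u}^{i-1}\mathbf 1_{\mathcal E_j^c}.$$

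Multiply this identity by its mirror image for $j>i$ and by $\mathbf 1_{\mathcal E_i^c}$. Take expectations and divide by $\mathbb P(\bigcap_{j\ne i}\mathcal E_j)=a_ib_{i+1}$. Independence and the triangle inequality yield

$$\omega_i\le\sum_{1\le u\le i<v\le L}\frac{a_{u-1}b_{v+1}}{a_ib_{i+1}}D_{uv}\le\sum_{1\le u\le i<v\le L}e^{w_u+\dots+w_v}D_{uv},\tag{5}$$

where $D_{uv}=\mathbb P(\bigcap_{j=u}^{v-1}\mathcal E_j^c)$.

Call an integer interval $J\subseteq[L]$ *heavy* if $\sum_{j\in J}w_j>|J|/18$. A minimal family of heavy intervals covering their union covers each point at most twice. That union therefore has at most $18\cdot2\cdot4\mathcal L^\star$ points. Its indices contribute at most $144\mathcal L^\star$ to $\sum_i\omega_i$.

Now let $i$ lie outside the union. For a term of (5), put $m=v-u$ and $\bar\rho_{uv}=m^{-1}\sum_{j=u}^{v-1}\rho_j$. Then $w_u+\dots+w_v\le(m+1)/18\le m/9$, and so $\bar\rho_{uv}\le1/9$. For $m\ge2$, independence within each parity class and the arithmetic–geometric mean inequality give

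$$D_{uv}\le\Big(\prod_{j=u}^{v-1}\rho_j\Big)^{1/2}\le\bar\rho_{uv}^{\,m/2}\le9\bar\rho_{uv}3^{-m}.$$

The final bound also holds for $m=1$, where $D_{uv}=\bar\rho_{uv}$. Since $e^{1/9}/3<1/2$, the term is at most $9\bar\rho_{uv}2^{-m}$.

Each pair $(u,v)$ occurs for at most $m$ indices $i$, and each $\rho_j$ occurs in at most $m$ windows with $v-u=m$. The remaining contribution is thus at most

$$9\sum_{m\ge1}m2^{-m}\sum_j\rho_j\le36\mathcal L^\star.\qquad\square$$

### B.4 Constructing the optimal grid

*Proof of the upper bound in Theorem 3.3.* We choose cutpoints for each gap and take their union. Since

$$1-P_{\mathcal G}/P^\star\le\sum_i\mathbb P(\text{gap }i\text{ is unseparated}\mid\mathcal E),\tag{6}$$

it suffices to bound the gaps separately. For gap $i$, write $X=Z_i$ and $Y=Z_{i+1}$. Define atomless subprobability measures

$$\mu(D)=\mathbb P\Big(X\in D,\ \bigcap_{j<i}\mathcal E_j\Big),\qquad\nu(D)=\mathbb P\Big(Y\in D,\ \bigcap_{j>i}\mathcal E_j\Big).$$

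Given $\bigcap_{j\ne i}\mathcal E_j$, the variables $X,Y$ are independent, with the normalized laws $\bar\mu,\bar\nu$. Given $\mathcal E$, their law is $\mathbf 1_{\{x<y\}}\mu(dx)\nu(dy)/P^\star$.

**Gaps with $\omega_i\le1/2$.** Let $\delta=\varepsilon/(724n)$ and $S(x)=\bar\mu((x,\infty))$. Choose one cutpoint for each level $S(c)=((1+\delta)^t-1)/L$ in $(0,1)$, where $t\ge1$ is an integer. There are at most $2\delta^{-1}\log(1+L)$ such levels.

A bin $B$ with right endpoint $c$ has $\bar\mu(B)\le\delta(S(c)+1/L)$. Moreover, $Y\in B$ and $X>c$ imply $X>Y$. Hence

$$\sum_B\bar\mu(B)\bar\nu(B)\le\delta(\omega_i+1/L).$$

Conditioning on $X<Y$ multiplies this bound by at most two. Proposition 3.4 and $\omega_i\le1$ give $\sum_i\omega_i\le180n$. These gaps contribute at most $2\delta(180n+1)\le\varepsilon/2$ to (6), using $\mathcal O(\Phi_1/\varepsilon)$ cutpoints.

**Cutpoints for the remaining gaps.** Let $\mathcal B=\{i:\omega_i>1/2\}$, which we may assume nonempty. Proposition 3.4 gives $|\mathcal B|\le\min\{L,360\ell\}$. Fix $i\in\mathcal B$, and put

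$$A(x)=\mu((-\infty,x]),\qquad J(x)=\lfloor-\log A(x)\rfloor,\qquad q_j=\mathbb P(J(Y)=j\mid\mathcal E).$$

Given $\mathcal E$, the law of $Y$ is $A(y)\nu(dy)/P^\star$. Thus $A(Y)>0$ almost surely, and

$$q_j\le e^{\ell-j}\qquad(j\ge0).\tag{7}$$

Given also $Y=y$, the CDF of $X$ is $A(x)/A(y)$ for $x\le y$. In particular, $A(X)/A(Y)$ is uniform on $(0,1)$.

For $\tau>0$, let $k_j=\lfloor\sqrt{q_j}/\tau\rfloor$. Choose a cutpoint for each level $A(c)=e^{-j-t/k_j}$, with $1\le t\le k_j$, that is below $A(\infty)$.

If $J(y)=j$ and $k_j\ge1$, one of these cutpoints satisfies $A(c)<A(y)\le e^{1/k_j}A(c)$. Then $c<y$, and given $Y=y$ the gap is unseparated with probability at most

$$1-e^{-1/k_j}\le1/k_j\le2\tau/\sqrt{q_j}.$$

If $k_j=0$ and $q_j>0$, the last expression exceeds one and is again a valid bound. Writing $V_i=\sum_j\sqrt{q_j}$, gap $i$ contributes at most $2\tau V_i$ to (6) and uses at most $V_i/\tau$ cutpoints.

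Set $V=\sum_{i\in\mathcal B}V_i$ and $\tau=\varepsilon/(4V)$. The total contribution is at most $\varepsilon/2$, using at most $4V^2/\varepsilon$ cutpoints. It remains to prove $V^2\lesssim\Phi_2$.

**The information budget.** Compute all entropies and mutual informations under the law given $\mathcal E$, and let $I_i=I(Z_i;Z_{i+1})$. This law has relative entropy $\mathcal L^\star$ from the original product law. The chain rule gives

$$\mathcal L^\star=\sum_j\Big[I(Z_j;Z_1,\dots,Z_{j-1})+\mathrm{KL}\big(\operatorname{law}(Z_j\mid\mathcal E)\,\|\,\operatorname{law}(Z_j)\big)\Big]\ge\sum_iI_i.\tag{8}$$

The nonnegative integer $J(X)-J(Y)$ is at most $1+\log(A(Y)/A(X))$, so its mean is at most two. The geometric law maximizes entropy at a given mean, so this integer has entropy at most $\log(27/4)<2$. The entropy $H(q)$ is finite by (7). Data processing now gives

$$H(q)=I(J(X);J(Y))+H(J(Y)\mid J(X))\le I_i+2.$$

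Let $N=\lceil e\ell\rceil$, and split the sum defining $V_i$ into three parts.

- Indices $j\ge N$ contribute less than $3$, by (7).
- At most $\sqrt N$ indices have $q_j\ge N^{-1/2}$. By Cauchy–Schwarz, they contribute at most $N^{1/4}$.
- The other indices number at most $N$ and have total mass at most $\min\{1,2H(q)/\log N\}$. By Cauchy–Schwarz, the square of their contribution is at most $N$ times this mass.

Since $\sqrt N\lesssim\ell/\log(e\ell)$, we obtain

$$V_i^2\lesssim\ell\min\Big\{1,\frac{1+I_i}{\log(e\ell)}\Big\}.$$

Finally, (8) and the bound on $|\mathcal B|$ give

$$V^2\le|\mathcal B|\sum_{i\in\mathcal B}V_i^2\lesssim|\mathcal B|\,\ell\min\Big\{|\mathcal B|,\frac{|\mathcal B|+\ell}{\log(e\ell)}\Big\}\lesssim\Phi_2.\qquad\square$$

### B.5 A lower-bound criterion

A *slot model* has finitely many disjoint unit intervals, called slots. Each item independently chooses a slot and is uniform within it. Each slot is available to one item or to two consecutive items. A slot chosen by two items is *active*. All densities in such a model are piecewise constant and at most one.

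Suppose $\mathcal G$ has $t_s$ cutpoints inside slot $s$. Let $\chi_s\ge1/(t_s+1)$ be the sum of the squared lengths of the resulting pieces. Given the slot choices and $\mathcal E$, the pairs in active slots are independent, and the pair in slot $s$ is unseparated with probability $\chi_s$. Therefore

$$1-\frac{P_{\mathcal G}}{P^\star}\ge\Delta(\mathcal G):=\mathbb E\Big[1-\prod_{s\text{ active}}(1-\chi_s)\,\Big|\,\mathcal E\Big].\tag{9}$$

For $k\ge1$, call the model *$(k,\kappa)$-spread* if the slot choices determine a set $\mathcal S$ of active slots such that

$$\mathbb P(|\mathcal S|\ge k\mid\mathcal E)\ge\frac1{100},\qquad\mathbb P(s\in\mathcal S\mid\mathcal E)\le\kappa\quad\text{for every slot }s.$$

**Lemma B.2.** *In a $(k,\kappa)$-spread model, if $\Delta(\mathcal G)\le5\varepsilon$ and $\varepsilon\le10^{-4}$, then $|\mathcal G|\gtrsim k^2/(\kappa\varepsilon)$.*

*Proof.* Given $\mathcal E$, the mean of $\sum_{s\in\mathcal S}t_s$ is at most $\kappa|\mathcal G|$. By Markov's inequality, with probability at least $1/200$ this sum is at most $200\kappa|\mathcal G|$ and $|\mathcal S|\ge k$. On this event, Cauchy–Schwarz gives

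$$\sum_{s\in\mathcal S}\chi_s\ge\frac{k^2}{k+200\kappa|\mathcal G|}\ge\frac12\min\Big\{1,\frac{k^2}{200\kappa|\mathcal G|}\Big\},$$

where the minimum is one if $\mathcal G$ is empty. Using $\prod(1-\chi_s)\le e^{-\sum\chi_s}$ and $1-e^{-x}\ge x/2$ on $[0,1]$, we get

$$\Delta(\mathcal G)\ge\frac1{800}\min\Big\{1,\frac{k^2}{200\kappa|\mathcal G|}\Big\}.$$

The claim follows because $5\varepsilon<1/800$. □

### B.6 Two families of hard models

In both constructions, unused items receive private slots, in target order, to the right of all other slots.

**Lemma B.3** (Independent pairs). *For $L\ge2$ and $\ell\ge1$, there is a $(k,\kappa)$-spread model with $\mathcal L^\star\le\ell$ and $k^2/\kappa\gtrsim nL\log(eL/n)$.*

*Proof.* Set

$$m=1+\lfloor\log_2(L/n)\rfloor,\qquad\kappa=\frac n{4Lm},\qquad\theta=2^{m+1}\kappa\le1.$$

Place $\lfloor L/2\rfloor$ pairs in successive disjoint regions. Each region has slots $0,\dots,m+1$ from left to right. The first item of a pair chooses $t\in[m]$ with probability $\theta2^{-t}$, and otherwise chooses $0$. The second chooses $t\in[m]$ with probability $2^{t-m-1}$, and otherwise chooses $m+1$.

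A pair is inverted with probability at most

$$\kappa\sum_{1\le s\le t\le m}2^{s-t}\le2m\kappa=\frac n{2L}\le\frac12.$$

Since $-\log(1-x)\le2x$ on $[0,1/2]$, we have $\mathcal L^\star\le n/2\le\ell$.

Each shared slot is active and correctly ordered with probability $\kappa/2$. Given $\mathcal E$, it is therefore active with probability between $\kappa/2$ and $\kappa$. The pairs remain independent, so the number $N$ of active slots is binomial, with mean $\bar N\ge(L/3)m\kappa/2=n/24$. The Paley–Zygmund inequality gives

$$\mathbb P(N>\bar N/2\mid\mathcal E)\ge\frac{\bar N^2}{4(\bar N^2+\bar N)}\ge\frac1{100}.$$

Take $\mathcal S$ to be all active slots and $k=\lceil\bar N/2\rceil$. Then $k^2/\kappa\gtrsim nLm$. □

The second construction forces one group of items to cluster, while leaving both the group and its location uncertain.

**Lemma B.4** (A movable cluster). *Let $k,g,\lambda$ be positive integers with $2kg\le L$, $10kg\le\lambda$, and $k\log\lambda\le\lambda$. There is a $(\lceil k/2\rceil,2/(g\lambda))$-spread model with $\mathcal L^\star\le5\lambda$.*

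*Proof.* **Construction.** Form $g$ groups of $2k$ consecutive items. Group $j$ has low, middle, and high regions $\mathsf L_j,\mathsf M_j,\mathsf H_j$, arranged from left to right as

$$\mathsf L_1,\mathsf M_1,\ \mathsf L_2,\mathsf H_1,\mathsf M_2,\ \mathsf L_3,\mathsf H_2,\mathsf M_3,\ \dots,\ \mathsf M_g,\mathsf H_g.$$

Thus every region of group $j$ precedes every region of group $j+1$, except that $\mathsf H_j$ follows $\mathsf L_{j+1}$.

Each item chooses one of its group's regions uniformly. The low and high regions contain one private slot per item, in target order. The middle region consists of $\lambda$ successive periods of $k$ slots each. Slot $a$ of each period is shared by the group's items $2a-1$ and $2a$. Within the middle region, the first item chooses period $t\in[\lambda]$ with probability proportional to $9^t$, the last with probability proportional to $9^{-t}$, and the others uniformly.

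Finally, condition the first item of group $1$ to avoid $\mathsf L_1$, and the last item of group $g$ to avoid $\mathsf H_g$. This preserves independence and multiplies the probabilities of the permitted configurations by $9/4$.

**Group probabilities.** Call a group *central* if all its items choose the middle region. Before the final conditioning, let $w$ be the probability that a group is central and internally ordered. Let $z$ be the probability that it is internally ordered, does not start low, and ends high. By reflection, $z$ is also the probability that it is internally ordered, starts low, and does not end high. We have

$$z\ge3^{-2k},\qquad3^{-2k}9^{-\lambda}\lambda^{-2k}2^{-k}\le w\le\sum_{1\le s\le t\le\lambda}9^{s-\lambda}9^{1-t}\le11\lambda9^{-\lambda}.$$

The lower bound on $z$ places every item high. The lower bound on $w$ places every item in period one and orders the $k$ pairs. The upper bound uses only the periods of the first and last items. Since $\lambda\ge10kg\ge10$,

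$$gw\le11\lambda^29^{-\lambda}\le3^{-\lambda}\le z^{g-1}.\tag{10}$$

**There is usually exactly one central group.** On $\mathcal E$, a noncentral group that does not start low must end high. The next group then cannot start low. The two boundary conditions therefore force at least one central group.

If $j$ is the only one, this argument and its reflection show that all earlier groups have the first type counted by $z$, and all later groups have the reflected type. Conversely, every such configuration with group $j$ central and ordered lies in $\mathcal E$. Hence

$$\mathbb P(\mathcal E,\ j\text{ is the only central group})=\tfrac94wz^{g-1}.$$

Configurations in $\mathcal E$ with two or more central groups have probability at most $\frac94\binom g2w^2$. By (10), given $\mathcal E$ there is exactly one central group with probability at least $1/2$, and its index is then uniform. Also,

$$\mathcal L^\star\le2kg\log3+\lambda\log9+2k\log\lambda+k\log2\le5\lambda.$$

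**The cluster's location is spread out.** Condition on $\mathcal E$ and on $j$ being the only central group. Its periods $t_1\le\dots\le t_{2k}$ have weight proportional to $9^{-(t_{2k}-t_1)}2^{-N}$, where $N$ counts its active slots. Put $d_a=t_{a+1}-t_a$ and $D=\sum_ad_a$. Then $N$ is the number of odd $a$ with $d_a=0$.

Let $Q$ make the $d_a$ independent on the nonnegative integers, with weights $9^{-d}$, except that the weight of zero is halved for odd $a$. Under $Q$, each odd-indexed increment is nonzero with probability $1/5$, and every increment has mean at most $9/40$. Thus $\mathbb E_QD\le k/2\le\lambda/20$. The actual law of $(t_1,d)$ is

$$\frac{Q(d)\,\mathbf 1_{\{1\le t_1\le\lambda-D\}}}{\mathbb E_Q(\lambda-D)_+},$$

and its denominator is at least $19\lambda/20$.

The law of $d$ is therefore at most $\frac{20}{19}Q$. Markov's inequality bounds the probability of $N<k/2$ by $\frac{20}{19}\cdot\frac25<\frac12$. For fixed $d$, prescribing any $t_a$ determines $t_1$. So each $t_a$ takes any prescribed value with probability at most $2/\lambda$.

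Let $\mathcal S$ consist of the central group's active slots when that group is unique, and be empty otherwise. Given $\mathcal E$, it has at least $\lceil k/2\rceil$ elements with probability at least $1/4$. It contains any fixed slot with probability at most $2/(g\lambda)$. □

*Proof of the lower bound in Theorem 3.3.* By (9) and Lemma B.2, it suffices to find a spread model with $\mathcal L^\star\le\ell$ whose ratio $k^2/\kappa$ is $\Omega(\Phi)$. For $\ell\ge50$, apply Lemma B.4 with

$$\lambda=\lfloor\ell/5\rfloor,\quad m=\min\{\lfloor L/2\rfloor,\lfloor\lambda/10\rfloor\},\quad k=\min\{m,\lfloor\lambda/\log\lambda\rfloor\},\quad g=\lfloor m/k\rfloor.$$

Since $kg\ge m/2$, its ratio is at least $k^2g\lambda/8\ge km\lambda/16\gtrsim\Phi_2$. For $\ell<50$, the quantity $\Phi_2$ is bounded, so Lemma B.3 gives ratio $\Omega(\Phi_2)$.

If $n\le L^{2/3}$, Lemma B.3 also gives ratio $\Omega(\Phi_1)$. Otherwise $\ell>L^{2/3}$, and $\Phi_2\gtrsim nL^{4/3}/\log(eL)\gtrsim\Phi_1$. In every case, one of the models has ratio $\Omega(\Phi)$. □

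### B.7 Computational complexity

*Proof of Theorem 3.5.* We use the notation of Lemma B.1.

**Part 1.** Run Algorithm 1 in additive mode with $p=1/L$ and $\delta=\varepsilon/2$. The levels ensure $x_{it}\le\delta(p+\sum_{s>t}x_{is})$. Lemma B.1 gives

$$P^\star-\widehat P\le\delta\sum_i(p+\varphi_i)\le\varepsilon.$$

Equation (4) gives the running time.

**Part 2.** In relative mode, $x_{it}\le\delta(p+\sum_{s<t}x_{is})$. With $\delta=\varepsilon/(2L)$, Lemma B.1 gives

$$P^\star-\widehat P\le\tfrac\varepsilon2(p+P^\star).$$

Run passes with $p=2^{-1},2^{-2},2^{-4},\dots$, and stop when $\widehat P\ge p$. At that point $p\le P^\star$, so the relative error is at most $\varepsilon$.

The test succeeds whenever $p\le P^\star/2$, because then $\widehat P\ge(1-\varepsilon)P^\star\ge p$. The final pass thus has $\log(1/p)=\mathcal O(1+\mathcal L^\star)$. Each pass costs $\mathcal O(L^2\log(1/p)/\varepsilon)$, and these bounds form a geometric series.

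**Part 3.** Run the algorithm on the model chosen at the end of Appendix B.6. Let $\mathcal G$ contain all arguments of its CDF queries and all answers to its quantile queries. These points divide the shared slots into pieces.

On each piece, multiply the earlier item's density by $3/2$ on the left half and $1/2$ on the right half. Do the reverse for the later item. This preserves the mass of every piece and all null sets. Every queried CDF value and quantile is unchanged, so the algorithm returns the same output on the new model.

Two items in the same piece are now ordered with probability $3/4$ instead of $1/2$. The ordering probability in an active slot thus changes from $1/2$ to $1/2+\chi_s/4$. The new full-order probability $P'$ satisfies

$$\frac{P'}{P^\star}=\mathbb E\Big[\prod_{s\text{ active}}(1+\chi_s/2)\,\Big|\,\mathcal E\Big]\ge1+\frac{\Delta(\mathcal G)}2.$$

In particular, the new model also has loss at most $\ell$. Accuracy on both models requires $(1-\varepsilon)P'\le(1+\varepsilon)P^\star$, and hence $\Delta(\mathcal G)\le5\varepsilon$. Lemma B.2 gives $|\mathcal G|\gtrsim\Phi/\varepsilon$, and each query contributes at most one point to $\mathcal G$. □

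### B.8 Learning signals and tied blocks

*Proof of Corollary 3.6.* Put $q=\mathbb P(\mathcal E_{\mathcal G}\mid\mathcal E)\ge1-\varepsilon$. The loss error is $-\log q$, and the total variation distance is $1-q$. The difference of gradients equals

$$\mathbb E[s\mid\mathcal E_{\mathcal G}]-\mathbb E[s\mid\mathcal E]=q^{-1}\operatorname{Cov}(s,\mathbf 1_{\mathcal E_{\mathcal G}}\mid\mathcal E).$$

The indicator has conditional variance $q(1-q)$. Applying Cauchy–Schwarz in each coordinate proves the claim. □

*Proof of Corollary 3.7.* Let $Z_i$ now denote the score vector of block $i$, and let $\mathcal E_i=\{\max Z_i<\min Z_{i+1}\}$. Appendix B.3 uses only that the $Z_i$ are independent and that $\mathcal E_i$ depends on $Z_i,Z_{i+1}$, so it applies unchanged.

In Appendix B.4, take $X=\max Z_i$ and $Y=\min Z_{i+1}$. Both are atomless, and the formulas for their conditional laws remain valid. Equation (8) holds for the block vectors, and data processing still gives $I(J(X);J(Y))\le I_i$. The construction therefore applies with $G$ in place of $L$. □
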